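# Command Governors with Slowly Decaying Transients: A Sharp Worst-Case Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Command Governors (CGs) [1] protect a stabilized system from constraint violation by replacing its set-point with the nearest command that can be held safely. They belong to the family of reference governors surveyed in [2]. With several commands, a CG is usually expected to be faster than the Scalar Reference Governor (SRG) [3], which can only move straight toward the set-point.

Garone and Kolmanovsky [4] showed that the finite-time convergence of the CG needs neither exact optimization nor an invariant safe set. Their modified CG accepts a solver's output only if the cost falls by at least the squared length of the step. The command increments then tend to zero, and a stability assumption (their A5) states that vanishing increments produce a vanishing transient. This assumption holds for the finite-dimensional, exponentially stable linear models used in [1] and in later work on early-terminated solvers [5] and nonconvex constraints [6]. It can fail for weakly damped distributed systems, whose transients may decay only like a power of time [7]. It also gives no information on how a governor behaves on models of increasing order.

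The acceptance test of [4] gives more than the convergence proof uses, since it makes the increments square summable. In this Note we determine how far this fact extends the results of [4]. We keep the assumptions of [4] on the safe set and the solver. We bound the transient caused by a unit step by a nonincreasing envelope $\phi(t)\to0$, and we set $\Phi(t)=\phi(0)+\dots+\phi(t)$. We prove the following.

1. The modified CG converges for all systems with envelope $\phi$, and all solvers allowed in [4], if and only if $\sum_t\Phi(t)^{-2}=\infty$. For $\phi(t)=(1+t)^{-\alpha}$ this means $\alpha\ge1/2$, whereas A5 covers all such systems only when $\alpha>1$.
2. Exact optimization and invariance do not lower the exponent $1/2$. For every $0<\alpha<1/2$ there is an infinite-dimensional linear system, with two commands and two box-constrained outputs, on which the conventional CG starts from rest and never approaches an admissible set-point. The SRG reaches the same set-point in finite time.
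3. The threshold is also visible for finite-dimensional linear systems with polyhedral constraints. At $\alpha=1/2$, the worst-case settling time of the conventional CG over all model orders is exponential in the square of the size of the set-point change. That of the SRG is at most quadratic.

We are not aware of an earlier convergence threshold of this kind, or of a lower bound of this kind, for command governors.

Section II describes the governors and the class of systems. The series criterion is proved in Section III and the lower bound for exact optimization in Section IV. Section V works out power-law envelopes, and Section VI concludes.

## II. Preliminaries

Consider a closed-loop system and its constraints,

$$x(t+1)=f(x(t),v(t)),\qquad (x(t),v(t))\in\mathcal C,\qquad t\in\mathbb Z_{\ge0}.\tag{1}$$

The applied command is $v(t)\in\mathbb R^m$. The state lies in a normed space $\mathcal X$, which in [4] is $\mathbb R^n$. The maximal output admissible set $O_\infty$ [8] consists of the pairs $(x,v)$ from which holding $v$ never violates the constraints. A governor uses a safe set $P$, with sections $P_x=\{v:(x,v)\in P\}$. The assumptions of [4] are as follows.

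- **A1** If $(x,v)\in P$, then $(f(x,v),v)\in P$.
- **A2** Each constant command $v$ has exactly one equilibrium $x_v$, and $v\mapsto x_v$ is Lipschitz. The set $R_P=\{v:(x_v,v)\in P\}$ and all sections $P_x$ are closed and convex.
- **A3** For some $\varepsilon>0$, the conditions $v\in R_P$ and $\|x-x_v\|\le\varepsilon$ imply $(x,v)\in P$.
- **A4** $P\subseteq O_\infty$.
- **A5** If $v(t)-v(t-1)\to0$, then $x(t)-x_{v(t)}\to0$.

Commands carry the Euclidean norm, since a weighting matrix can be absorbed by a change of coordinates. The desired reference $r$ is constant for $t\ge0$, and $r^*$ is its projection onto $R_P$. The command in force before time zero is $v(-1)$, with $(x(0),v(-1))\in O_\infty$. We write

$$\Delta(t)=v(t)-v(t-1),$$

and $D>0$ denotes an upper bound on $\|v(-1)-r\|$. The system starts *from rest* if $v(-1)\in R_P$ and $x(0)=x_{v(-1)}$. The *settling time* $T\le\infty$ is the first $t\ge0$ with $v(t)=r^*$.

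The **conventional CG** applies

$$v(t)=\arg\min_{v\in P_{x(t)}}\|v-r\|^2.\tag{2}$$

The **SRG** solves the same problem with $v$ restricted to the segment from $v(t-1)$ to $r$.

The **modified CG** receives a proposal $v'$ from a solver. It applies $v'$ if $v'\in P_{x(t)}$ and

$$\|v'-r\|^p+\|v'-v(t-1)\|^p\le\|v(t-1)-r\|^p,\tag{3}$$

and it holds $v(t-1)$ otherwise. The test of [4] is the case $p=2$. We allow any $p>1$ in order to show the role of the exponent. As in [4], the solver must make progress near equilibrium. That is, for some $\varepsilon',\delta'>0$ the applied commands satisfy

$$\|x(t)-x_{v(t-1)}\|<\varepsilon'\ \Longrightarrow\ \|v(t)-r^*\|^2\le\max\{0,\ \|v(t-1)-r^*\|^2-(\delta')^2\}.\tag{4}$$

Theorems 1 and 2 of [4] state finite-time convergence to $r^*$. They do so for the conventional CG under A1–A5, and for the modified CG with $p=2$ under A2–A5 and (4).

We replace A5 by a quantitative assumption. An *envelope* is a positive nonincreasing sequence $\phi(k)\to0$, and $\Phi(t)=\sum_{k=0}^t\phi(k)$.

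- **A5′** The map $v\mapsto x_v$ has Lipschitz constant at most $\phi(0)$. For each initial pair there is a sequence $\beta(t)\to0$, identically zero for a start from rest, such that all command sequences give
$$\|x(t)-x_{v(t-1)}\|\le\beta(t)+\sum_{s=0}^{t-1}\phi(t-s)\|\Delta(s)\|.$$

Under A5′,

$$\max\{\|x(t)-x_{v(t-1)}\|,\ \|x(t)-x_{v(t)}\|\}\le\beta(t)+c(t),\qquad c(t):=\sum_{s=0}^t\phi(t-s)\|\Delta(s)\|.\tag{5}$$

For a linear system, A5′ is a bound on the step response. Let $f(x,v)=Ax+(I-A)Gv$, where $A$ is bounded and $A^tx\to0$ for every $x$. Then $x_v=Gv$ and

$$x(t)-Gv(t-1)=A^t\big(x(0)-Gv(-1)\big)-\sum_{s=0}^{t-1}A^{t-s}G\Delta(s).$$

Hence A5′ holds whenever $\|A^kG\|\le\phi(k)$ for all $k$.

Our examples are **step response models** of the kind used in predictive control [9]. Let $H(k)\in\mathbb R^{\ell\times2}$, $k\ge0$, have rows of Euclidean norm at most $\phi(k)$. Let $\mathcal X$ be the space of sequences $x[0],x[1],\dots$ in $\mathbb R^\ell$ that tend to zero, with norm $\sup_k\|x[k]\|_\infty$. Define

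$$(Ax)[k]=x[k+1],\qquad (Gv)[k]=-H(k)v,\qquad y=x[0]+H(0)v.\tag{6}$$

This system satisfies A5′, and $H$ is its step response from $v$ to $y$. For the constraint $\|y\|_\infty\le\varepsilon$ we have $O_\infty=\{(x,v):\|x-Gv\|\le\varepsilon\}$. Thus $P=O_\infty$ satisfies A1–A4, with $R_P=\mathbb R^2$. From rest, the condition $v(t)\in P_{x(t)}$ reads

$$\Big\|\sum_{s=0}^tH(\tau-s)\Delta(s)\Big\|_\infty\le\varepsilon\qquad\text{for all }\tau\ge t.\tag{7}$$

If $H(k)=0$ for $k>L$, we keep only $x[0],\dots,x[L]$. Then $A$ is a nilpotent matrix and (2) is an ordinary quadratic program.

Assumption A5 holds for all systems with envelope $\phi$ exactly when $\phi$ is summable. Sufficiency follows from (5). If $\phi$ is not summable, let $e_2=(0,1)^{\rm T}$, $H(k)=(-1)^k\phi(k)e_2^{\rm T}$ and $\Delta(t)=(-1)^te_2/\Phi(t)$. Then $\Delta(t)\to0$, but from rest $|y(t)|\ge1$ for all $t$.

## III. CG Convergence with Slow Transients

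A governor does not need the transient to tend to zero. It only needs the transient to be small at some instants. The proof below finds such instants by a weighted estimate of the type used for Hardy's inequality [10].

**Theorem 1.** *Let A2–A4 and A5′ hold.*

1. *Let $p>1$ and $\sum_t\Phi(t)^{-p}=\infty$. If the solver satisfies (4), then the modified CG with test (3) enforces the constraints and gives $v(t)=r^*$ for all large $t$.*
2. *Suppose also that A1 holds, that $P_x\subseteq R_P$ for all $x$, and that $(x(0),v(-1))\in P$. If $\sum_t\Phi(t)^{-2}=\infty$, then the same conclusions hold for the conventional CG.*
3. *Suppose that A1 holds, that $P_x\subseteq R_P$ for all $x$, and that the system starts from rest. For any envelope, the settling time of the conventional CG satisfies*
$$\sum_{0\le t<T}\Phi(t)^{-2}\le 4D^2/\varepsilon^2.\tag{8}$$
*If $r\in R_P$, the settling time of the SRG is finite and satisfies*
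$$T/\Phi(T)\le D/\varepsilon.\tag{9}$$

The inclusion $P_x\subseteq R_P$ holds for the usual safe sets, which are obtained from $O_\infty$ by tightening the steady-state constraints.

*Proof.* We begin with an estimate that is valid for every command sequence and every $p>1$. For $s\ge0$, splitting the sum at $k=s$ gives

$$\sum_{k\ge0}\frac{\phi(k)}{\Phi(s+k)^p}\le\frac{\Phi(s)}{\Phi(s)^p}+\sum_{k>s}\frac{\phi(k)}{\Phi(k)^p}\le\Phi(s)^{1-p}+\int_{\Phi(s)}^\infty\frac{dz}{z^p}=\frac p{p-1}\Phi(s)^{1-p}.$$

Let $S_n=\sum_{t<n}\Phi(t)^{-p}$. Exchanging the order of summation and applying Hölder's inequality, we obtain

$$\sum_{t<n}\frac{c(t)}{\Phi(t)^p}\le\frac p{p-1}\sum_{s<n}\|\Delta(s)\|\Phi(s)^{1-p}\le\frac p{p-1}\Big(\sum_{s<n}\|\Delta(s)\|^p\Big)^{1/p}S_n^{1-1/p}.\tag{10}$$

1) As in [4], the state-command pair stays in $O_\infty$, so the constraints hold. Every applied command, whether accepted or held, satisfies (3). Summing over time gives $\sum_t\|\Delta(t)\|^p\le D^p$.

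Suppose that $c(t)\ge\eta>0$ for all $t\ge t_0$. Then (10) gives
$$\eta(S_n-S_{t_0})\le\tfrac p{p-1}DS_n^{1-1/p},$$
which is impossible because $S_n\to\infty$. Hence $\liminf_t c(t)=0$.

All commands lie within $D_1=D+\|r-r^*\|$ of $r^*$. If $\|x(t)-x_{v(t-1)}\|<\varepsilon'$ and $v(t)\ne r^*$, then (4) gives

$$(\delta')^2\le\|v(t-1)-r^*\|^2-\|v(t)-r^*\|^2\le2D_1\|\Delta(t)\|\le2D_1c(t)/\phi(0).$$

By (5), it follows that $v(t)=r^*$ whenever $\beta(t)$ and $c(t)$ are small enough. This happens at infinitely many instants. Summing (3) between two such instants shows that all increments between them vanish.

2) By A1, $v(t-1)\in P_{x(t)}$ for all $t$. So (2) is always feasible, and the constraints hold. Since $v(t)$ is a projection onto a closed convex set that contains $v(t-1)$,
$$(r-v(t))^{\rm T}(v(t-1)-v(t))\le0.$$
This is (3) with $p=2$, the inequality on which [4] is based. As in part 1, $\liminf_t c(t)=0$.

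Suppose that $\beta(t)+c(t)<\varepsilon$. By (5) and A3, every $v\in R_P$ close enough to $v(t)$ belongs to $P_{x(t)}$. Thus $v(t)\in R_P$ is a local minimizer of $\|v-r\|^2$ over the convex set $R_P$, and so $v(t)=r^*$. From then on $r^*$ remains feasible, and it is optimal because $P_x\subseteq R_P$.

3) From rest, the last argument shows that $c(t)\ge\varepsilon$ for $t<T$. For every finite $n\le T$, inequality (10) with $p=2$ gives $\varepsilon S_n\le2D\sqrt{S_n}$. This proves (8).

The SRG moves monotonically along a segment contained in $R_P$, so $\sum_t\|\Delta(t)\|\le D$. The same local argument, restricted to the segment, gives $c(t)\ge\varepsilon$ for $t<T$. Therefore $\varepsilon n\le\sum_{t<n}c(t)\le D\Phi(n)$ for every finite $n\le T$. Since $\Phi(n)/n\to0$, the time $T$ is finite and (9) holds. ∎

The series condition in part 1 cannot be relaxed for any envelope.

**Theorem 2.** *Let $p>1$ and $\sum_t\Phi(t)^{-p}<\infty$. There exist an infinite-dimensional linear system and a safe set satisfying A1–A4 and A5′, a reference $r\in R_P$, and a solver satisfying (4), such that the modified CG starts from rest and stays a positive distance away from $r$.*

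*Proof.* Take the model (6) with $H(k)=(-1)^k\phi(k)e_2^{\rm T}$. Let $P=\mathcal C=\mathcal X\times\mathbb R^2$ and $r=0$. Define $R>1$ by $R^{p-1}=2^{p+1}$. Put $b_t=\phi(0)/(2\Phi(t+1))$ for $t\ge-1$, and $u_t=b_{t-1}+b_t$ for $t\ge0$. Both sequences decrease, and
$$\phi(0)/\Phi(t+1)\le u_t\le\phi(0)/\Phi(t)\le1.$$
Consider the commands

$$v(t)=\Big(R+\sum_{s>t}u_s^p,\ \ (-1)^tb_t\Big)^{\rm T},\qquad t\ge-1.$$

Let the solver propose them along the trajectory that starts from rest at $v(-1)$, and let it propose $r$ in all other situations.

We have $\Delta(t)=(-u_t^p,(-1)^tu_t)^{\rm T}$, so $\|\Delta(t)\|\le2u_t$. For $\rho\ge R$ and $0\le b\le1$, the derivative of $(\rho^2+b^2)^{p/2}$ with respect to $\rho$ is at least $R^{p-1}/2=2^p$. Since $b_t$ decreases,
$$\|v(t-1)\|^p-\|v(t)\|^p\ge2^pu_t^p\ge\|\Delta(t)\|^p.$$
Every proposal is therefore accepted. For $t\ge1$, the first entry of the state error gives

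$$\|x(t)-x_{v(t-1)}\|\ge\sum_{s<t}\phi(t-s)u_s\ge\frac{\phi(0)}{\Phi(t)}\big(\Phi(t)-\phi(0)\big)\ge\frac{\phi(0)\phi(1)}{\Phi(1)}=:\varepsilon'.$$

So (4) imposes nothing for $t\ge1$. At $t=0$ it holds with $(\delta')^2=\|v(-1)\|^2-\|v(0)\|^2>0$. Finally, $\|v(t)-r\|\ge R$ for all $t$. ∎

**Remark 1:** For $\phi(t)=(1+t)^{-\alpha}$, Theorems 1 and 2 show that test (3) guarantees convergence exactly when $\alpha\ge1-1/p$. Slower transients can thus be handled by choosing $p$ closer to one. Steps along the segment toward $r$ pass the test for every $p$.

**Remark 2:** The failure requires at least two commands. If $m=1$, the test with $p=2$ forces $v'$ to lie between $v(t-1)$ and $r$. The increments are then summable, and $c(t)\to0$ for every envelope.

## IV. Lower Bound for the Conventional Command Governor

The example of Theorem 2 relies on a deliberately poor solver. One might hope that a good solver would avoid it. We now show that the exact solver, using the maximal invariant safe set, can be led along a similar path.

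**Theorem 3.** *Let $\phi$ be an envelope, let $D,\varepsilon>0$, and let $N\in\mathbb Z_{>0}\cup\{\infty\}$ satisfy*

$$\sum_{t=1}^{8N}\frac1{t^2\phi(t)^2}\le\Big(\frac D{100\,\varepsilon}\Big)^2.\tag{11}$$

*Then there is a step response model (6) with envelope $\phi$, two commands, two outputs and the constraint $\|y\|_\infty\le\varepsilon$, which has the following property. For $P=O_\infty$, $r=0\in R_P$ and some start from rest with $\|v(-1)-r\|\le D$, the conventional CG gives*

$$\|v(t)-r\|\ge D/3\qquad\text{for all integers }0\le t\le N.$$

*If $N$ is finite, the model has at most $8N+2$ states and $A$ is nilpotent.*

The construction uses a fact familiar from the study of products of projections [11]: successive projections onto lines at small angles travel far while losing little norm. We make the CG follow such a zigzag. Its past oscillation places one future output sample exactly at its limit. The constraint on that sample then dictates the next stretch of the zigzag, which places a later sample at its limit, and so on.

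*Proof.* By scaling $x$ and $v$, we may assume $\varepsilon=1$. Let $n_j=2^j$ and $\mathcal J=\{j\ge0:n_j\le N\}$.

**1) The commands.** For $j\in\mathcal J$ put $a_j=1/(n_j\phi(4n_j))$, and let $W^2=\sum_{j\in\mathcal J}n_ja_j^2$. Since $\phi$ is nonincreasing,

$$\sum_{t=4n_j}^{8n_j-1}\frac1{t^2\phi(t)^2}\ge\frac{4n_j}{64n_j^2\phi(4n_j)^2}=\frac{n_ja_j^2}{16}.$$

These ranges of $t$ are disjoint, so (11) gives $W\le D/25$. For $t\ge0$ define $w_t>0$ by

$$w_t^2=2^{-t-1}W^2+\sum_{j\in\mathcal J:\ n_j>t}a_j^2.$$

The sequence $w_t$ is strictly decreasing, and $\sum_tw_t^2=2W^2$.

Set $\rho_0=D/2$ and $\theta_t=w_t/\rho_0$. Then $\sum_t\theta_t^2\le8/625$, and in particular $\theta_t<1/8$. Define

$$\rho_t=\rho_{t-1}\cos(\theta_{t-1}+\theta_t)\quad(t\ge1),\qquad v(t)=\rho_t\big(\cos\theta_t,\ (-1)^t\sin\theta_t\big)^{\rm T}\quad(t\ge0).$$

From $\cos(\theta_{t-1}+\theta_t)\ge1-\theta_{t-1}^2-\theta_t^2$ we obtain

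$$\|v(t)\|=\rho_t\ge\rho_0\Big(1-2\sum_s\theta_s^2\Big)\ge0.9\rho_0>D/3.\tag{12}$$

Let $d_t=-v(t)/\rho_t$ be the unit vector pointing from $v(t)$ to $r$. The angle between $v(t-1)$ and $v(t)$ is $\theta_{t-1}+\theta_t$, so

$$d_t^{\rm T}\Delta(t)=0\qquad(t\ge1).\tag{13}$$

The numbers $b_t=\rho_t\sin\theta_t$ decrease strictly and satisfy $w_t/2\le b_t\le w_t$. Put $u_0=2b_0$, and $u_t=b_{t-1}+b_t$ for $t\ge1$. Then $u_t$ decreases strictly and $u_t\ge w_t$.

Choose the initial command $v(-1)$ so that $\Delta(0)=(-4u_0,u_0)^{\rm T}$. Since $u_0\le2\sqrt2\,W$, we have $\|v(-1)\|\le D/2+12W\le D$. For $t\ge1$, (13) gives $\|\Delta(t)\|=u_t/\cos\theta_t\le2u_t$. Thus, for all $t\ge0$,

$$e_2^{\rm T}\Delta(t)=(-1)^tu_t,\qquad\|\Delta(t)\|\le5u_t.\tag{14}$$

Let $U_j=u_0+\dots+u_{n_j-1}$. For $j\in\mathcal J$ we have $u_t\ge a_j$ when $t<n_j$, so

$$1/U_j\le\phi(4n_j).\tag{15}$$

**2) The step response.** The first output is a rate limit. Its row of $H(k)$ is zero for $k\ge1$, and at $k=0$ it is $g^{\rm T}$, where $g=d_0/(d_0^{\rm T}\Delta(0))$. Here
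$$d_0^{\rm T}\Delta(0)=u_0(4\cos\theta_0-\sin\theta_0)\ge3u_0.$$
So (15) with $j=0$ gives $\|g\|\le\phi(0)$. Moreover,

$$g^{\rm T}\Delta(0)=1,\qquad|g^{\rm T}\Delta(t)|\le2/3\quad(t\ge1).\tag{16}$$

To define the second output, put $\gamma_{-1}=1$, $\mu_0=0$, and

$$\gamma_j=\frac{\min\{u_0-u_{n_j},\ u_{n_j-1}\}}{U_j}\quad(j\ge0),\qquad\mu_j=\frac{U_j}{2U_{j-1}}\quad(j\ge1).$$

Because $u_t$ is positive and strictly decreasing, $\gamma_j>0$ and $\mu_j<1$. The numbers
$$\lambda_j=\tfrac12\min\{\gamma_{j-1},\ \gamma_j,\ 1-\mu_j,\ 1-\mu_{j+1}\}\in(0,1/2]$$
satisfy

$$\lambda_j+\lambda_{j+1}\le\gamma_j\quad(j\ge0),\qquad(1+\lambda_{j-1})\mu_j\le1-\lambda_j\quad(j\ge1).\tag{17}$$

Denote the second row of $H(k)$ by $h(k)^{\rm T}$. For $j\in\mathcal J$, *block* $j$ consists of the lags $2n_j<k\le4n_j$. On this block we set

$$h(4n_j-i)=\frac{(-1)^j}{U_j}\times\begin{cases}(-1)^ie_2,&0\le i<n_j,\\[2pt](\lambda_j/5)\,d_i,&n_j\le i<2n_j.\end{cases}\tag{18}$$

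The blocks are disjoint, and we set $h(k)=0$ outside them. By (15), $\|h(k)\|\le\phi(k)$ for all $k$. If $N$ is finite, then $H(k)=0$ for $k>4N$, which gives the stated number of states.

**3) Feasibility.** We verify (7) for the commands of part 1. For the first output it follows from (16). For the second, fix $\tau\ge0$, and set $\Delta(s)=0$ and $u_s=0$ for $s<0$. We must show that all partial sums of the terms $h(\tau-s)^{\rm T}\Delta(s)$, taken in order of increasing $s\le\tau$, lie in $[-1,1]$.

The blocks are met in order of decreasing $j$. Block $j$ involves the times $s=q_j+i$, where $q_j=\tau-4n_j$ and $0\le i<2n_j$. It contributes nothing unless $2n_j<\tau$.

By (14) and (18), the terms with $i<n_j$ equal $\sigma_ju_{q_j+i}/U_j$, where $\sigma_j=(-1)^{j+\tau}$. Their sum is $\sigma_jC_j$, with

$$C_j=\frac1{U_j}\sum_{i=0}^{n_j-1}u_{q_j+i}.$$

The absolute values of the remaining terms of the block add up to at most

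$$E_j=\frac{\lambda_j}{U_j}\sum_{i=n_j}^{2n_j-1}u_{q_j+i}.$$

The monotonicity of $u_t$ on $t\ge0$ gives three facts.

- **(a)** We always have $E_j\le\lambda_j$. If $q_j>0$, then $E_j\le\lambda_jC_j$.
- **(b)** If $q_j\ne0$, then $C_j\le1-\gamma_j$. Indeed, $U_jC_j\le U_j-u_0+u_{n_j}$ when $q_j>0$, and $U_jC_j\le U_j-u_{n_j-1}$ when $q_j<0$.
- **(c)** If $j\ge1$ and $q_j>0$, then $C_{j-1}\le\mu_jC_j$. Indeed, $U_{j-1}C_{j-1}/n_{j-1}$ and $U_jC_j/n_j$ are averages of $u_t$, and the first is taken over later times.

Call block $j$ *late* if $q_j>0$. All blocks met after a late block are also late. We claim that for a late block $j$, the partial sums that start at its first term, multiplied by $\sigma_j$, lie in

$$[0,\ (1+\lambda_j)C_j]\subseteq[0,\ 1-\lambda_{j+1}].\tag{19}$$

The inclusion follows from (b) and (17). We prove the claim by induction on $j$. By (a), the signed partial sums within block $j$ lie in $[0,(1+\lambda_j)C_j]$, and the last of them is at least $(1-\lambda_j)C_j$. This settles $j=0$. For $j\ge1$ we have $\sigma_{j-1}=-\sigma_j$. By the induction hypothesis, (c) and (17), the terms after block $j$ subtract an amount between zero and

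$$(1+\lambda_{j-1})C_{j-1}\le(1+\lambda_{j-1})\mu_jC_j\le(1-\lambda_j)C_j.$$

The claim follows.

If every contributing block is late, (19) proves feasibility. Otherwise the first block met is the unique $j$ with $2n_j<\tau\le4n_j$, and all the others are late. Consider the partial sums within this block, multiplied by $\sigma_j$.

- If $\tau=4n_j$, then $C_j=1$, and the terms with $i\ge n_j$ vanish by (13). The sums lie in $[0,1]$.
- If $\tau<4n_j$, then by (a) and (b) the sums lie in $[-\lambda_j,\ 1-\gamma_j+\lambda_j]$.

In both cases they lie in $[-\lambda_j,1]$. If $j\ge1$, then (19) for block $j-1$ shows that the remaining terms subtract an amount between zero and $1-\lambda_j$. All partial sums therefore lie in $[-1,1]$.

**4) Optimality.** We show by induction that the CG applies $v(t)$ for $0\le t\le N$. Suppose that it has applied the prescribed commands before time $t$. By part 3, $v(t)\in P_{x(t)}$. It is enough to prove that

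$$d_t^{\rm T}(v-v(t))\le0\qquad\text{for every }v\in P_{x(t)},\tag{20}$$

because $v(t)$ is the unique point of this half-plane nearest to $r=0$.

For $t=0$, the first output requires $g^{\rm T}(v-v(-1))\le1$. By (16), this is (20).

For $t\ge1$, choose $j\in\mathcal J$ with $n_j\le t<2n_j$. Suppose that $v$ is applied at time $t$ and then held. By (13), (14) and (18), the second output at time $4n_j$, multiplied by $(-1)^j$, equals

$$1+\frac{\lambda_j}{5U_j}\,d_t^{\rm T}\big(v-v(t-1)\big)=1+\frac{\lambda_j}{5U_j}\,d_t^{\rm T}\big(v-v(t)\big).$$

Feasibility requires this to be at most one, which is (20). The theorem now follows from (12). ∎

For regular envelopes, the conventional CG therefore obeys the same criterion as the modified CG.

**Corollary 1.** *Let $\sqrt t\,\phi(t)$ be monotone for large $t$. The conventional CG converges to $r^*$ for all systems and safe sets satisfying A1–A4, A5′ and $P_x\subseteq R_P$, for all $r$ and all initial pairs in $P$, if and only if $\sum_t\Phi(t)^{-2}=\infty$.*

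*Proof.* Sufficiency is part 2 of Theorem 1. Suppose that the series converges. Then $\sqrt t\,\phi(t)$ cannot be eventually nonincreasing, since that would give $\Phi(t)=O(\sqrt t)$. So it is nondecreasing from some $t_1\ge1$ on. It follows that $t\phi(t)\to\infty$ and, for $t\ge t_1$,

$$\Phi(t)\le\Phi(t_1)+\phi(t)\sum_{k=1}^t\sqrt{t/k}\le\Phi(t_1)+2t\phi(t).$$

Thus $\sum_{t\ge1}(t\phi(t))^{-2}<\infty$, and Theorem 3 applies with $N=\infty$ and $D$ large. ∎

**Remark 3:** Theorem 3 also applies to every acceptance rule that never rejects the exact solution of (2) when $P$ is invariant, because such a rule reproduces the conventional CG when the solver is exact. The test of [4] is such a rule. On the power-law scale it is therefore already optimal among them: no such rule can guarantee convergence for any $\alpha<1/2$. The tests with $p<2$ in Remark 1 do better only by rejecting some exact solutions.

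**Remark 4:** The examples do not contradict [4]. For $N=\infty$ the model violates A5, although every held command drives its state to equilibrium. For finite $N$ it satisfies A5, and the CG converges after time $N$. Each example is tuned to one initial condition, so it limits what can be guaranteed and says nothing about typical behavior.

## V. Power-Law Example

Let $\phi(t)=(1+t)^{-\alpha}$ with $0<\alpha<1$, and put $K=D/\varepsilon$. Consider all finite-dimensional linear systems with $A$ Schur and envelope $\phi$, and all polyhedral safe sets satisfying A1–A4 and $P_x\subseteq R_P$. We ask for the supremum of the settling time over these systems, over starts from rest, and over references $r\in R_P$ with $\|v(-1)-r\|\le D$. The model order is not restricted.

Since $\Phi(t)\le(t+1)^{1-\alpha}/(1-\alpha)$, inequality (8) shows that the conventional CG always satisfies

$$\sum_{t=1}^Tt^{2\alpha-2}\le\frac{4K^2}{(1-\alpha)^2}.$$

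Since $(t\phi(t))^{-2}\le4t^{2\alpha-2}$ for $t\ge1$, Theorem 3 provides a system in this class with $T>N$ whenever

$$\sum_{t=1}^{8N}t^{2\alpha-2}\le\frac{K^2}{40000}.$$

The same series appears in both bounds. Together with (9), they give Table 1, in which $K\to\infty$ and the constants depend only on $\alpha$.

**Table 1. Worst-case settling time over finite-dimensional systems with envelope $(1+t)^{-\alpha}$.**

| Decay exponent | Conventional CG | SRG |
|---|---|---|
| $1/2<\alpha<1$ | $\Theta\big(K^{2/(2\alpha-1)}\big)$ | $O(K^{1/\alpha})$ |
| $\alpha=1/2$ | $\exp\big(\Theta(K^2)\big)$ | $O(K^2)$ |
| $0<\alpha<1/2$ | no finite bound once $K$ is large | $O(K^{1/\alpha})$ |

The criterion also resolves logarithmic factors at the threshold. Let $\phi(t)=t^{-1/2}(\log t)^\nu$ for large $t$, and allow infinite-dimensional systems again. By Theorems 1 and 2 and Corollary 1, convergence is guaranteed exactly when $\nu\le1/2$. This holds for both the conventional CG and the modified CG of [4].

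## VI. Concluding Remarks

For systems whose transients are bounded by an envelope $\phi$, the convergence theorem for the modified CG of [4] holds under the condition $\sum_t\Phi(t)^{-2}=\infty$ and fails without it. When $\sqrt t\,\phi(t)$ is eventually monotone, the same condition governs the conventional CG on safe sets with $P_x\subseteq R_P$. In this sense, giving up exact optimization and invariance costs nothing in the class of systems that can be handled. Below the decay rate $t^{-1/2}$, exact optimization can itself sustain the oscillation that blocks progress, and an acceptance test can guarantee convergence only by sometimes rejecting the optimal command.
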